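\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A hierarchy of exponents for the accumulation of rounding errors in the numerical solution of ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which modes of an ordinary differential equation (ODE) are excited by the rounding errors of a Runge--Kutta method, and how strongly. We include solutions with proportional components, for which the model of independent errors fails. Rounding is deterministic, to nearest, with unit roundoff $u$. Only the constant step size $h$ is random, with an arbitrary density, and we let $u\to0$ before $h\to0$. We treat analytic systems whose initial value satisfies a genericity condition within an invariant subspace and, for explicit methods, invertible linear systems satisfying a condition on the eigenvalues. No component of the solution may vanish identically.

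At a fixed time, each linear functional of the error is either $O(u)$ in probability or of exact order $uh^{-1/2^k}$, where the integer $k$ is found by a partition refinement procedure. We obtain the limit distribution, which is Gaussian only for $k=1$. Every $k$ occurs, and for $k\geq2$ the least dimension in which it does is $2k$. For linear saddles we deduce an algebraic criterion for rounding to expel a solution from the stable subspace. It is sufficient whatever errors of size $O(hu)$ are made in evaluating the increments, and necessary when each step is correctly rounded.
\end{abstract}

\section{Introduction}

A Runge--Kutta method with step size $h$ replaces the ODE
$$
\dot x=b(x),\qquad x(0)=x_0\in\R^d,
$$
by a recursion $x_{n+1}=x_n+\beta(h,x_n)$. A computer replaces this in turn by
\begin{equation}\label{scheme}
X_0=\fl(x_0),\qquad X_{n+1}=\fl\big(X_n+\beta(h,X_n)+r_n\big).
\end{equation}
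Here $\fl$ rounds each component to $p$ significant bits, $u=2^{-p}$, and $r_n=O(hu)$ is the error made in evaluating the increment. Our subject is the accumulated rounding error $X_n-x_n$.

Numerical analysts expect that an unstable mode which is absent from the data will be supplied by rounding, as in the power method \cite{Wil}. Mosbach and Turner \cite{MT} made this quantitative for a planar saddle. They started on the stable line, varied only the step size, and observed the distribution predicted by a model of independent errors. They also saw the principle fail: if the stable line is the diagonal, the two components are rounded alike and the solution never leaves it. They set such cases aside as pathological, and did not pursue higher dimensions. These cases matter, however. When a solution avoids an instability in exact arithmetic, some structure is usually responsible, and that structure often makes components equal or proportional.

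The model of independent errors goes back to Rademacher \cite{Rad} and Henrici \cite{Hen}. It predicts a Gaussian error of order $uh^{-1/2}$. Huskey and Hartree \cite{Hus} found systematic departures from it, while Hull and Swenson \cite{HS} found good agreement. For deterministic rounding, asymptotic independence over a fixed number of steps has been proved for randomly chosen initial points under non-resonance conditions \cite{Voe,Vla,DV,Gui}. Central limit theorems are known for rounded rotations \cite{Vla,VV}. The exit from a saddle has been analysed for processes with a prescribed random noise \cite{Kif,Tur,Bak}. On the other side, Li and Liu \cite{LL} use the exactness of sign changes and permutations to design schemes that preserve symmetries in floating point arithmetic. We know of no earlier description of what lies between independent errors and exact preservation.

We show that an infinite hierarchy lies between them. We take $h$ random and let $p\to\infty$ and then $h\to0$, under the assumptions of Section~\ref{setting}. Each linear functional of the error is then either $O(u)$ or has one of the exact orders
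$$
uh^{-1/2},\qquad uh^{-1/4},\qquad uh^{-1/8},\qquad\dots
$$
The order is found by linear algebra, and the limit distribution is explicit (Theorem~\ref{main}). For linear saddles this leads to a criterion for escape (Theorem~\ref{saddle}). Under the same assumptions, only an invariant system of relations $x^i=\pm2^mx^j$ between components can protect a solution from the instability.

The mechanism is as follows. Two components that agree in exact arithmetic receive the same rounding error unless their increments fall on opposite sides of a rounding threshold. Suppose that errors of size $uh^{-\alpha}$ elsewhere in the system separate the increments by $uh^{1-\alpha}$. The two are then rounded differently about $h^{-\alpha}$ times in unit time. The mean effect of these events is the one predicted by the linearised equation. Their fluctuation has size $uh^{-\alpha/2}$, and may point in a direction that the linearised equation could not reach. It can then separate further components in the same way.

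Section~\ref{theory} states the results and constructs the limits. Section~\ref{proofs} proves convergence. In Section~\ref{examples} we compare with the measurements of \cite{MT} and give a saddle for each exponent.

\section{Theoretical results}\label{theory}

\subsection{The arithmetic and the system}\label{setting}

Rounding is to nearest, with ties to even and no overflow or underflow. Thus $\fl$ commutes with multiplication by $\pm2^m$. Components of vectors carry superscripts, and linear forms are written as row vectors.

Let $b:\R^d\to\R^d$ be real analytic, and suppose that the solution $x(t)$ exists on $[0,T]$. Let $L$ be a linear subspace with $x_0\in L$ and $b(L)\subset L$. We use a consistent Runge--Kutta method. For small $h$ its increment $\beta=hb+O(h^2)$ is analytic, and $x_n\in L$. If $b(x)=Bx$, then $x_n=R(hB)^nx_0$, where $R$ is the stability function.

\emph{We assume throughout that no coordinate vanishes identically on $L$, and that one of the following conditions holds.}
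\begin{enumerate}
\item[(G)] If a linear form $g$ with rational coefficients does not vanish on $L$, then $g(x^{(m)}(0))\neq0$ for all $m\geq1$, where $x^{(m)}$ is the $m$th derivative.
\item[(S)] The method is explicit, $b(x)=Bx$ with $B$ invertible, $L$ is spanned by the vectors $B^mx_0$, and no ratio of two distinct eigenvalues of $B|_L$ is a root of unity.
\end{enumerate}
By analyticity, (G) holds for almost every $x_0\in L$, unless some such $g$ is a polynomial in $t$ along every solution in $L$. Condition (S) involves no genericity of $x_0$. Its requirement on the eigenvalues is automatic if those of $B|_L$ are real and negative.

Fix $\varrho>\sup_t|x(t)|$ and let $\tau$ be the first $n$ with $|X_n|>\varrho$. The $r_n$ in \eqref{scheme} may be any measurable functions of $h$ and $p$ such that
$$
|r_n|\leq C_0hu\qquad\text{for } n<\tau,
$$
where $C_0$ is fixed. This covers the usual implementations, in which the increment is formed in floating point arithmetic and then added to $X_n$. It also absorbs the rounding of $h$ itself. We say that the steps are \emph{correctly rounded} if $r_n=0$.

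The step size is drawn once, from a distribution $\nu$ with a density on $(0,\bar h]$. Nothing else is random. A probability or expectation is said to converge to $c$ if
\begin{equation}\label{limit}
\lim_{\bar h\to0}\ \sup_\nu\ \limsup_{p\to\infty}\ |\,\cdot\,-c|=0 .
\end{equation}
In our theorems, convergence in distribution, written $\Rightarrow$, and boundedness in probability refer to this iterated limit. In particular, $h$ may be confined to an arbitrarily short interval.

\subsection{Levels and the accumulation of errors}

Write $i\sim j$ if $x^i=c_{ij}x^j$ on $L$ for some rational $c_{ij}$, and in that case put $\ell_{ij}x=x^i-c_{ij}x^j$. Call the form $\ell_{ij}$ \emph{dyadic} if $c_{ij}=\pm2^m$ with $m\in\Z$. For a set $V\supset L$, let $[V]$ be the subspace cut out by all the dyadic forms that vanish on $V$. We call such subspaces dyadic. They are preserved by $\fl$.

Let $A(t)=\nabla b(x(t))$, and let $\dot\Phi=A\Phi$ with $\Phi(0)=\Id$. Starting from $K_0=\{0\}$ and $N_1=[L]$, define
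\begin{equation}\label{flag}
K_k=\operatorname{span}\bigcup_{0\leq t\leq T}\Phi(t)^{-1}N_k,\qquad
N_{k+1}=\Big[\bigcup_{0\leq t\leq T}\Phi(t)K_k\Big].
\end{equation}
Then $N_k\subset\Phi(t)K_k\subset N_{k+1}$. Both sequences stabilise at the smallest dyadic subspace $N\supset L$ that is invariant under every $\Phi(t)$. The \emph{level} of a linear form $w$ is the least $k$ such that $w\Phi(T)$ does not vanish on $K_k$. It is infinite if $w$ vanishes on $N$.

For a linear system, $K_k$ is just the smallest $B$-invariant subspace containing $N_k$, and levels do not depend on $T$. The procedure is then a variant of the partition refinement used to find invariant synchrony subspaces of a matrix \cite{NSS}.

Put $\alpha_k=2^{-k}$. The processes $Z_k$ below are defined in Section~\ref{variance}. They do not depend on the method or on the $r_n$.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{setting}, let $n=\lfloor T/h\rfloor$ and let $w$ have level $k$. If $k<\infty$, then
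$$
u^{-1}h^{\alpha_k}\,w(X_n-x_n)\ \Rightarrow\ w\Phi(T)Z_k(T).
$$
There are three types of behaviour.
\begin{enumerate}
\item[A.] If $k=1$, the limit is a centred Gaussian with positive variance.
\item[B.] If $2\leq k<\infty$, the limit is a mixture of centred Gaussians with positive variances, and is not itself Gaussian. This requires $d\geq2k$, and it occurs with $d=2k$.
\item[C.] If $k=\infty$, then $u^{-1}w(X_n-x_n)$ is bounded in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{saddle}
Under the same assumptions, suppose that $b(x)=Bx$, where $B$ has no eigenvalue on the imaginary axis. Suppose that $x_0$ lies in the stable subspace and that $L$ is spanned by the $B^mx_0$. Take $\varrho>\sup_{t\geq0}|x(t)|$.
\begin{enumerate}
\item[A.] If $N$ is contained in the stable subspace and the steps are correctly rounded, then $\tau=\infty$ and $X_n\to0$ whenever $h$ and $u/h$ are small enough.
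\item[B.] If $N$ is not contained in the stable subspace, then $\mathbb P(\tau<\infty)\to1$, for any admissible $r_n$.
\item[C.] Suppose that $\lambda>0$ is a real eigenvalue of $B$ of maximal real part, with a left eigenvector $w$ of level $k<\infty$. Then
$$
u^{-1}h^{\alpha_k}R(h\lambda)^{-\tau}\,wX_\tau\ \Rightarrow\ Z_\infty:=\lim_{t\to\infty}wZ_k(t),
$$
and $Z_\infty$ is symmetric and has no atoms.
\end{enumerate}
\end{theorem}

\subsection{Calculation of the limiting variances}\label{variance}

Let $x\in L$ have non-zero coordinates. Write $x^i=\mu^iU^i$, where $\mu^i\in[\frac12,1)$ and $U^i=\pm2^m$. The floating point numbers near $x^i$ have spacing $u|U^i|$. For $i\sim j$, write $\mu^i/\mu^j=a/a'$ with $a,a'$ coprime positive integers. Note that $\ell_{ij}$ is dyadic exactly when $\mu^i=\mu^j$. For $y\in\R^d$, define matrices $\Gamma(x)$ and $Q(x,y)$ by
$$
\begin{array}{lll}
\Gamma^{ij}=\dfrac{U^iU^j}{12aa'},&
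Q^{ij}=-\dfrac{U^iU^j}{2}\left|\dfrac{y^i}{aU^i}-\dfrac{y^j}{a'U^j}\right|&\text{if $aa'$ is odd},\\[3ex]
\Gamma^{ij}=-\dfrac{U^iU^j}{24aa'},\quad&Q^{ij}=0&\text{if $aa'$ is even},
\end{array}
$$
with $\Gamma^{ij}=Q^{ij}=0$ if $i\not\sim j$. They depend on $x$ only through the $U^i$.

For $k\geq2$, write $i\sim_kj$ if $i\sim j$ and $\ell_{ij}\dot\Phi(t)$ vanishes on $K_{k-2}$ for all $t$. This is an equivalence relation. Let $Q_k$ be obtained from $Q$ by keeping the entries with $i\sim_kj$ and setting the others to zero. Let $P_k$ be the orthogonal projection onto $K_{k-1}^\perp$, and set
\begin{align*}
\Sigma_1(t,z)&=\Phi(t)^{-1}\,\Gamma(x(t))\,\Phi(t)^{-\top},\\
\Sigma_k(t,z)&=P_k\Phi(t)^{-1}\,Q_k\big(x(t),\dot\Phi(t)z\big)\,\Phi(t)^{-\top}P_k\qquad(k\geq2).
\end{align*}
Under either (G) or (S), every component of $x(t)$ is a non-constant analytic function, so these matrices are defined for all but finitely many $t$. We shall see that they are positive semidefinite. With independent $d$-dimensional Brownian motions $W_k$ and $Z_0=0$, define
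\begin{equation}\label{Z}
Z_k(t)=\int_0^t\Sigma_k\big(s,Z_{k-1}(s)\big)^{1/2}\,dW_k(s).
\end{equation}
Thus $Z_k$ is a centred Gaussian process conditionally on $Z_{k-1}$.

A dyadic subspace $V$ divides the indices into \emph{blocks}: $i$ and $j$ share a block if $\ell_{ij}$ is dyadic and vanishes on $V$. A form $w$ vanishes on $V$ if and only if
\begin{equation}\label{blocks}
\sum_{i\in I}w_iU^i=0\quad\text{for every block } I.
\end{equation}

\begin{lemma}\label{simk}
For $k\geq2$, a dyadic form $\ell=\ell_{ij}$ vanishes on $N_{k-1}$ if and only if $i\sim_kj$.
\end{lemma}

\begin{proof}
Both statements hold when $k=2$, so let $k\geq3$. If $\ell$ vanishes on $N_{k-1}$, then $\ell\Phi(t)$ vanishes on $K_{k-2}$, and we differentiate. Conversely, suppose that $\ell\Phi(t)z$ is constant in $t$ for each $z\in K_{k-2}$. If $\ell$ vanishes on $N_l$ with $l\leq k-2$, and $z\in\Phi(s)^{-1}N_l$, then taking $t=s$ shows that the constant is zero. So $\ell$ vanishes on $N_{l+1}$. Induction from $l=1$ finishes the proof.
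\end{proof}

Let $\psi$ be the $1$-periodic function equal to $-z$ on $[-\frac12,\frac12)$, which is the error in rounding $z$ to an integer. It has mean zero and Fourier coefficients $(-1)^m/(2\pi\mathrm im)$. For coprime $a,a'$ this gives the shifted form of Franel's classical integral,
\begin{equation}\label{franel}
\int_0^1\psi(a\xi+z)\psi(a'\xi+z')\,d\xi=\frac1{2aa'}\,\mathcal B\Big(a'z-az'+\frac{a+a'}2\Big),
\end{equation}
where $\mathcal B$ is $1$-periodic and equals $z^2-z+\frac16$ on $[0,1]$. Uniformly for $z\in\R$,
\begin{equation}\label{bern}
\mathcal B(z)=\tfrac16-|z|+O(z^2),\qquad \mathcal B(z+\tfrac12)=-\tfrac1{12}+O(z^2).
\end{equation}

\begin{lemma}\label{positive}
\emph{(i)} We have $w\Gamma w^\top\geq0$, with equality if and only if $w$ vanishes on $N_1$.

\emph{(ii)} If $k\geq2$ and $w$ vanishes on $N_{k-1}$, then $wQ_k(x,y)w^\top\geq0$, with equality if and only if $w$ vanishes on $[N_{k-1}\cup\{y\}]$.
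\end{lemma}

\begin{proof}
(i) By \eqref{franel}, each class of $\sim$ contributes the mean square of the periodic function $\xi\mapsto\sum w_iU^i\psi(\mu^i\xi)$, where the sum is over the class. The functions $\psi(\mu\xi)$ with distinct $\mu>0$ are linearly independent, because their first positive jumps are at distinct points. Now apply \eqref{blocks}.

(ii) It suffices to treat one class of $\sim_k$. By Lemma~\ref{simk}, it is a union of blocks $I$ of $N_{k-1}$ whose significands $\mu^I$ are distinct. The sets $\Omega_I=(\Z+\frac12)/\mu^I$ have a common period. Let $\rho_{IJ}$ be the number of points of $\Omega_I\cap\Omega_J$ per unit length. It equals $\mu^I/a=\mu^J/a'$ if $aa'$ is odd, and zero otherwise. Hence, with $\eta^i=y^i/x^i$,
\begin{equation}\label{Qeta}
Q^{ij}=-\tfrac12\rho_{IJ}U^iU^j|\eta^i-\eta^j|\qquad(i\in I,\ j\in J).
\end{equation}
The matrix $(\rho_{IJ})$ is the Gram matrix of the indicators of the $\Omega_I$. It is positive definite, since these sets have distinct least positive elements.

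Put $g_I(\eta)=\sum_{i\in I}w_iU^i\mathbf 1\{\eta^i\leq\eta\}$. By \eqref{blocks} this function has compact support. Using \eqref{blocks} again, with $2\max(\eta,\eta')=\eta+\eta'+|\eta-\eta'|$, we find that the class contributes
$$
\int_\R\sum_{I,J}\rho_{IJ}\,g_I(\eta)g_J(\eta)\,d\eta .
$$
This is non-negative, and is zero exactly when all the $g_I$ vanish. That is condition \eqref{blocks} for the partition obtained by splitting each $I$ according to the values of $\eta^i$. As $\eta^i-\eta^j=\ell_{ij}y/x^i$, this is the partition of $[N_{k-1}\cup\{y\}]$.
\end{proof}

For $k\geq2$ the rows of $P_k\Phi(t)^{-1}$ vanish on $N_{k-1}$. So every $\Sigma_k$ is positive semidefinite, as claimed.

\begin{lemma}\label{nondeg}
Let $t>0$ and let the form $g$ vanish on $K_{k-1}$. If $g$ vanishes on $K_k$, then $gZ_k(t)=0$ almost surely. Otherwise the conditional variance $V=\int_0^tg\Sigma_k(s,Z_{k-1}(s))g^\top ds$ is almost surely positive, and for $k\geq2$ the variable $gZ_k(t)$ is not Gaussian.
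\end{lemma}

\begin{proof}
We claim that, for almost every $s$, the integrand is almost surely zero if $g\Phi(s)^{-1}$ vanishes on $N_k$, and almost surely positive otherwise. By analyticity and \eqref{flag}, this gives both assertions about the variance.

For $k=1$ the claim is Lemma~\ref{positive}(i). Let $k\geq2$, assume the lemma for $k-1$, and put $y=\dot\Phi(s)Z_{k-1}(s)$. Let $\ell$ be a dyadic form vanishing on $N_{k-1}$. By Lemma~\ref{simk}, $\ell\dot\Phi(s)$ vanishes on $K_{k-2}$. By the same lemma, it vanishes on $K_{k-1}$ for every $s$ if $\ell$ vanishes on $N_k$, and for only finitely many $s$ otherwise. The induction hypothesis gives $\ell y=0$ almost surely in the first case, and $\ell y\neq0$ almost surely, for almost every $s$, in the second. So $[N_{k-1}\cup\{y\}]=N_k$, and Lemma~\ref{positive}(ii) proves the claim.

For $k\geq2$ we have $V\leq C\sup_{s\leq t}|Z_{k-1}(s)|$. This supremum is arbitrarily small with positive probability, as $Z_{k-1}$ is conditionally a continuous centred Gaussian process. So a positive $V$ cannot be constant. By uniqueness of Laplace transforms, the characteristic function $\xi\mapsto\E e^{-\xi^2V/2}$ is not Gaussian.
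\end{proof}

\section{Convergence of the computed solution}\label{proofs}

Write $t_n=nh$, let $M_n=\Id+\nabla_x\beta(h,x_n)$, and let $U_n^i$ be the value of $U^i$ at $x_n$. We work up to step $n_1=\lfloor T/h\rfloor$, except in Section~\ref{exit}, where $n_1$ is larger. Constants $C$ do not depend on $h$ or $p$.

\subsection{The limit of high precision}

If $f(h,x)$ is analytic, then $f(h,x+\beta(h,x))-f(h,x)=h\tilde f(h,x)$, where $\tilde f$ is analytic and $\tilde f(0,\cdot)=b\cdot\nabla f(0,\cdot)$. Iterating, we find for each fixed $m$ that the forward differences satisfy
\begin{equation}\label{diff}
\Delta^mx_n=h^m\big(x^{(m)}(t_n)+O(h)\big)\qquad(t_n\leq T).
\end{equation}

\begin{lemma}\label{fresh}
There are vectors $v_n\in L$ with the following properties.
\begin{enumerate}
\item[(i)] A rational form that does not vanish on $L$ is non-zero at $v_n$ for all large $n$.
\item[(ii)] If $g_1,\dots,g_n$ are rational forms and $\sum_{m=1}^ng_m(x_m)$ is constant on an interval of step sizes, then $g_n(v_n)=0$.
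\end{enumerate}
\end{lemma}

\begin{proof}
Under (G), take $v_n=\dot x(0)$, so that (i) is immediate. The relation in (ii) continues analytically to $h=0$. It says that $\sum_{l=1}^n\tilde g_l(\Delta^lx_0)$ is constant, where $\tilde g_l=\sum_{m\geq l}\binom mlg_m$. Suppose that some $\tilde g_l$ does not vanish on $L$, and take the least such $l$. All the differences lie in $L$, so by \eqref{diff} the coefficient of $h^l$ is $\tilde g_l(x^{(l)}(0))\neq0$, a contradiction. Hence $g_n=\tilde g_n$ vanishes on $L$.

Under (S), $R$ is a polynomial of some degree $s\geq1$. Take $v_n=B^{sn}x_0$. The coefficient of $h^{sn}$ gives (ii). For (i), $m\mapsto g(B^mx_0)$ is a non-zero linear recurrence sequence, its characteristic roots are non-zero, and no ratio of distinct roots is a root of unity. By the Skolem--Mahler--Lech theorem \cite[Chapter~2]{EPSW}, such a sequence has finitely many zeros.
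\end{proof}

Fix $n_0\geq1$ such that $v_n^i\neq0$ for all $i$ and all $n\geq n_0$. Let $h$ be a fixed step size for which the $x_n^i$ with $n_0\leq n\leq n_1$ are non-zero. A \emph{limit model} is a random sequence $(\theta_n,\tilde E_n)_{n_0\leq n\leq n_1}$ in $(\R/\Z)^d\times\R^d$ with the three properties below. We write $\E_n$ for expectation given $\theta_{n_0},\dots,\theta_n$.
\begin{enumerate}
\item[(M1)] If $n>n_0$, $q\in\Z^d$ and $\sum_iq_iv_n^i/U_n^i\neq0$, then $\E_{n-1}e^{2\pi\mathrm i\,q\cdot\theta_n}=0$.
\item[(M2)] If $i\sim j$ and $\mu^i/\mu^j=a/a'$ at $x_n$, then $a'\theta_n^i=a\theta_n^j$.
\item[(M3)] We have $|\tilde E_{n_0}|\leq C$. For some $\tilde r_n$ with $|\tilde r_n|\leq C_0h$, the number $\tilde E_{n+1}^i$ is a point of the grid $U_{n+1}^i(\Z-\theta_{n+1}^i)$ nearest to $(M_n\tilde E_n+\tilde r_n)^i$.
\end{enumerate}

\begin{lemma}\label{reduce}
Fix $\nu$. Every limit point, as $p\to\infty$, of the distribution of $(h,(X_{n_1}-x_{n_1})/u)$ is a mixture over $h$ of the distributions of $(h,\tilde E_{n_1})$ in limit models.
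\end{lemma}

\begin{proof}
By Lemma~\ref{fresh}, $x_n^i$ is a non-constant analytic function of $h$ for $n\geq n_0$. Up to a set of arbitrarily small probability, we can therefore divide the range of $h$ into finitely many compact intervals on which $n_1$ is constant and no $|x_n^i|$, $n_0\leq n\leq n_1$, is zero or a power of two. Condition on one such interval. The $U_n^i$ are constant on it. Put
$$
\theta_n^i=2^px_n^i/U_n^i\bmod1,\qquad \tilde E_n=(X_n-x_n)/u,\qquad\tilde r_n=r_n/u .
$$
These variables stay bounded as $p\to\infty$, so we may pass to a joint weak limit with $h$.

Property (M2) holds before the limit. The vector being rounded in \eqref{scheme} is $x_{n+1}+u(M_n\tilde E_n+\tilde r_n)+O(u^2)$. Being a nearest grid point is a closed condition, so (M3) holds in the limit.

Finally, let $q_{n_0},\dots,q_n\in\Z^d$, with $q_n$ as in (M1). Then $\sum_mq_m\cdot\theta_m=2^pG(h)$ modulo $1$, where $G$ is analytic and, by Lemma~\ref{fresh}, not constant. A change of variable and the Riemann--Lebesgue lemma give $\int f(h)e^{2\pi\mathrm i2^pG(h)}\nu(dh)\to0$ for every continuous $f$. There are countably many characters, so (M1) holds conditionally on almost every $h$.
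\end{proof}

It now suffices to prove our assertions along an arbitrary sequence of limit models with $h\to0$. By (M1), each $\theta_n^i$ is uniform given the past. The step size therefore acts like a dither \cite{GS}, although the same dither may be shared by several components.

\subsection{The error in a single step}

The $\tilde r_n$ may depend on future phases, so we first remove them. Let
$$
\rd_n^i(z)=z+U_n^i\,\psi(\theta_n^i+z/U_n^i).
$$
This is a non-decreasing map that sends $z$ to a nearest grid point. Define the \emph{ideal chain} by
$$
E_{n_0}=0,\qquad E_{n+1}^i=\rd_{n+1}^i\big((M_nE_n)^i\big).
$$
Then $E_{n+1}=M_nE_n+\epsilon_{n+1}$, where
$$
\epsilon_{n+1}^i=U_{n+1}^i\psi(\vartheta^i),\qquad\vartheta^i=\theta_{n+1}^i+(M_nE_n)^i/U_{n+1}^i .
$$
Property (M1) applies equally to $\vartheta$, so the $\epsilon_n$ are bounded martingale differences. Put $V_n=\E_n\epsilon_{n+1}\epsilon_{n+1}^\top$ and $y_n=(M_n-\Id)E_n$.

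Call step $n$ \emph{regular} for $i$ if $n>n_0$ and $U_{n+1}^i=U_n^i$. As $E_n^i$ then lies on its own grid,
\begin{equation}\label{regular}
\vartheta^i=\theta_{n+1}^i-\theta_n^i+y_n^i/U_n^i\pmod 1 .
\end{equation}
Let $\iota_n$ be the sum of $|U_{n+1}^i|$ over those $i$ for which step $n$ is not regular. We claim that
\begin{equation}\label{iota}
\sum_{t\leq t_n<t+1}\iota_n\leq C .
\end{equation}
Each time in $[0,T]$ has a neighbourhood on which some derivative of $x^i$, of order $m\geq1$, does not vanish. By \eqref{diff}, $\Delta^mx_n^i$ keeps its sign there. So $n\mapsto x_n^i$ consists of a bounded number of monotone pieces. On each piece the successive new values of $U^i$ are distinct bounded numbers of the form $\pm2^l$, which proves \eqref{iota}.

\begin{lemma}\label{step}
There are deterministic $\kappa_n\in[0,1]$, with $\kappa_{\lfloor t/h\rfloor}\to0$ as $h\to0$ for almost every $t$, such that the following hold.
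\begin{enumerate}
\item[(i)] If $\ell$ is dyadic, then $\E_n|\ell\epsilon_{n+1}|\leq2|\ell y_n|+\iota_n$ and $\E_n|\ell E_{n+1}|=|\ell M_nE_n|$.
\item[(ii)] If $\iota_n=0$ and $i\sim j$, then $V_n^{ij}=\Gamma^{ij}(x_n)+Q^{ij}(x_n,y_n)+O(|y_n|^2)$.
\item[(iii)] If $\iota_n=0$ and $i\not\sim j$, then $|V_n^{ij}|\leq C\kappa_n$. If also $\ell=\ell_{ii'}$ and $\ell'=\ell_{jj'}$ are dyadic, then $|\ell V_n\ell'^\top|\leq C\kappa_n(|\ell y_n|+|\ell'y_n|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell=\ell_{ij}$. Then $U^i=c_{ij}U^j$ and $\theta^i=\theta^j$ at every step. If the step is regular for $i$, \eqref{regular} gives
\begin{equation}\label{spike}
\ell\epsilon_{n+1}=U_n^i\big(\psi(\vartheta^i)-\psi(\vartheta^i-\ell y_n/U_n^i)\big),
\end{equation}
and $\psi$ has total variation $2$ on the circle. Otherwise $|\ell\epsilon_{n+1}|\leq\iota_n$. This proves the first assertion. Also $\ell E_{n+1}$ is the difference of two values of $\rd_{n+1}^i$ whose arguments differ by $\ell M_nE_n$. It is therefore zero or of the sign of $\ell M_nE_n$, and has that number as its conditional mean.

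(ii) Expand both factors $\psi$ in Fourier series. These converge in conditional mean square, since $\vartheta^i$ and $\vartheta^j$ are each uniform. As $v_{n+1}\in L$, (M1) removes all frequencies except $(a'm,-am)$. By (M2) and \eqref{regular},
$$
a'\vartheta^i-a\vartheta^j=a'y_n^i/U_n^i-ay_n^j/U_n^j\pmod1 .
$$
So $V_n^{ij}$ is $U_n^iU_n^j$ times \eqref{franel}, with $z=y_n^i/U_n^i$ and $z'=y_n^j/U_n^j$. The integers $a,a'$ and the ratios $U^i/U^j$ range over finite sets, so \eqref{bern} gives the result.

(iii) Let $f,f'$ be real functions on the circle, of mean zero, whose $m$th Fourier coefficients are at most $C\min(1/|m|,\delta)$. If the ratio of $v_{n+1}^i/U_n^i$ to $v_{n+1}^j/U_n^j$ is irrational, then $\E_nf(\vartheta^i)f'(\vartheta^j)=0$ by (M1). If it equals $a/a'$ in lowest terms, (M1) and the Cauchy--Schwarz inequality give
$$
|\E_nf(\vartheta^i)f'(\vartheta^j)|\leq\sum_{m\neq0}|\hat f(a'm)|\,|\hat f'(am)|\leq C\delta\,|aa'|^{-1/2},
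$$
because $\sum_{m\geq1}\min(1/|am|,\delta)^2\leq2\delta/|a|$. Apply this to $\psi$ with $\delta=1$, and to the functions in \eqref{spike} with $\delta=|\ell y_n|+|\ell'y_n|$.

Let $\kappa_n$ be the largest $|aa'|^{-1/2}$ that arises from a pair $i\not\sim j$, or zero if there is none. Fix $t>0$ with all $x^i(t)\neq0$, and let $n=\lfloor t/h\rfloor$. The $U_n^i$ take finitely many values as $h\to0$. If $|aa'|$ stayed bounded along a subsequence, one rational form $x^i-cx^j$ with $i\not\sim j$ would vanish at infinitely many $v_n$. Lemma~\ref{fresh}(i) excludes this.
\end{proof}

\subsection{Behaviour of the ideal chain}

Put
$$
S_n=\sum_{n_0<m\leq n}\Phi(t_m)^{-1}\epsilon_m,\qquad Z_k^h(t)=h^{\alpha_k}P_kS_{\lfloor t/h\rfloor}.
$$
We have $M_n=\Id+hA(t_n)+O(h^2)$, and so $M_{n-1}\cdots M_m=\Phi(t_n)\Phi(t_m)^{-1}+O(h)$. These matrices are deterministic. Orthogonality of martingale differences gives the $L^2$ bounds
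\begin{equation}\label{L2}
\begin{gathered}
\|E_n\|_2+\|S_n\|_2\leq Ch^{-1/2},\qquad\|E_n-\Phi(t_n)S_n\|_2\leq Ch^{1/2},\\
\|y_n-h\dot\Phi(t_n)S_n\|_2\leq Ch^{3/2}.
\end{gathered}
\end{equation}
In particular, if $i\sim_kj$, then
\begin{equation}\label{ly}
\big\|h^{\alpha_{k-1}-1}\ell_{ij}y_n-\ell_{ij}\dot\Phi(t_n)Z_{k-1}^h(t_n)\big\|_2\leq Ch^{1/2}.
\end{equation}

\begin{lemma}\label{ideal}
For every $k$, the process $(Z_1^h,\dots,Z_k^h)$ converges in distribution to $(Z_1,\dots,Z_k)$ in the Skorokhod space on $[0,T]$. Moreover $\E\operatorname{dist}(E_n,N)\leq Ch^{1/2}$, and for a linear system $E_n\in N$.
\end{lemma}

\begin{proof}
Let $n=\lfloor t/h\rfloor$. At step $n\geq n_0$, the predictable covariation of $Z_j^h$ and $Z_k^h$ increases by $h\sigma_{jk}(t)$, where
$$
\sigma_{jk}(t)=h^{\alpha_j+\alpha_k-1}P_j\Phi(t_{n+1})^{-1}V_n\Phi(t_{n+1})^{-\top}P_k .
$$
Set $\sigma_{jk}(t)=0$ if $n<n_0$ or $n\geq n_1$. We prove the convergence by induction on $k$, together with the statements that $Z_k^h(T)$ is bounded in $L^4$ and that, for $j<k$,
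\begin{equation}\label{bracket}
\E\int_0^T\big|\sigma_{kk}(t)-\Sigma_k(t,Z_{k-1}^h(t))\big|\,dt\to0,\qquad \E\int_0^T|\sigma_{jk}(t)|\,dt\to0 .
\end{equation}
For almost every $t$, no $|x^i(t)|$ is zero or a power of two. For such $t$ and small $h$ we have $\iota_n=0$, and the $U^i$ are the same at $x_n$ and $x(t)$. So for $k=1$, \eqref{bracket} follows from Lemma~\ref{step}(ii), (iii) and bounded convergence, and the $L^4$ bound from Burkholder's inequality. In the next two steps, let $k\geq2$.

\emph{Bounds.} Let $\omega_n$ be the maximum of $|\ell y_n|$ over the dyadic forms $\ell$ vanishing on $N_{k-1}$. By Lemma~\ref{simk}, \eqref{ly} and the induction hypothesis, $h^{\alpha_{k-1}-1}\omega_n$ is bounded in $L^2$. The rows of $P_k\Phi(t_{n+1})^{-1}$ are combinations of these forms with bounded coefficients. Since $2\alpha_k=\alpha_{k-1}$, Lemma~\ref{step}(i) gives
$$
|\sigma_{jk}(t)|\leq Ch^{\alpha_j-\alpha_k}\,h^{\alpha_{k-1}-1}(\omega_n+\iota_n)\qquad(j\leq k).
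$$
By \eqref{iota}, the integral over $t$ of $h^{\alpha_{k-1}-1}\iota_n$ tends to zero. We obtain the second part of \eqref{bracket}, the $L^4$ bound by Burkholder's inequality, and the uniform integrability of $\sigma_{kk}$ with respect to $d\mathbb P\,dt$. For the first part of \eqref{bracket}, it remains to prove convergence in probability for almost every $t$.

\emph{The variance.} Let $w,w'$ be rows of $P_k\Phi(t_{n+1})^{-1}$, and consider $h^{\alpha_{k-1}-1}wV_nw'^\top$. By Lemma~\ref{step}(iii), the pairs $i\not\sim j$ contribute at most $C\kappa_nh^{\alpha_{k-1}-1}\omega_n$, which tends to zero in probability. For the other pairs we use Lemma~\ref{step}(ii). The remainder is negligible, since $\E|y_n|^2\leq Ch$. The term $w\Gamma w'^\top$ is zero by Lemma~\ref{positive}(i).

We next show that $w(Q-Q_k)(x_n,y_n)w'^\top=0$ with probability tending to one. Take blocks $I,J$ of $N_{k-1}$ and $i\in I$, $j\in J$ with $i\sim j$ but $i\not\sim_kj$. Let $l$ be least such that $\ell_{ij}\dot\Phi(\cdot)$ does not vanish identically on $K_l$. Then $1\leq l\leq k-2$ and $i\sim_{l+1}j$. By \eqref{ly} and the induction hypothesis, $h^{\alpha_l-1}\ell_{ij}y_n$ converges in distribution to $\ell_{ij}\dot\Phi(t)Z_l(t)$. For almost every $t$ this limit is almost surely non-zero, by Lemma~\ref{nondeg}. On the other hand, $h^{\alpha_l-1}\omega_n\to0$ in probability.

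So, with probability tending to one, the differences $\eta^i-\eta^j$ have the same sign for all $i\in I$ and $j\in J$. Formula \eqref{Qeta}, which is valid whenever $i\sim j$, is then linear in $\eta$ on $I\times J$. The contribution of $I\times J$ vanishes by \eqref{blocks}.

Only $wQ_k(x_n,y_n)w'^\top$ is left. It is a positively homogeneous Lipschitz function of the $\ell_{ij}y_n$ with $i\sim_kj$. Hence \eqref{ly} completes the proof of \eqref{bracket}.

\emph{The limit.} Now let $k\geq1$. The function $\Sigma_k(t,z)$ is Lipschitz in $z$, uniformly in $t$. By \eqref{bracket} and the induction hypothesis, the predictable variation of $\mathbf Z^h=(Z_1^h,\dots,Z_k^h)$ converges in distribution to a continuous process. So $\mathbf Z^h$ is tight \cite[Theorem~VI.4.13]{JS}. Its jumps tend uniformly to zero, so any limit point $(Z_1,\dots,Z_k)$ is continuous. By the $L^4$ bound and \eqref{bracket}, it is a martingale whose quadratic variation is block diagonal, with blocks $\int\Sigma_j(s,Z_{j-1}(s))\,ds$. The martingale representation theorem \cite[Section~II.7]{IW} shows that it satisfies \eqref{Z} with independent Brownian motions, on an extension of the probability space. These equations determine its distribution.

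Finally, put $\zeta_n=\sum_\ell\E|\ell E_n|$, summed over the dyadic forms vanishing on $N$. This is comparable to $\E\operatorname{dist}(E_n,N)$. Since $A(t)N\subset N$, Lemma~\ref{step}(i) and \eqref{L2} give
$$
\zeta_{n+1}=\sum_\ell\E|\ell M_nE_n|\leq(1+Ch)\zeta_n+Ch^{3/2}.
$$
Hence $\zeta_n\leq Ch^{1/2}$. For a linear system $M_nN\subset N$, so $\zeta_n=0$.
\end{proof}

\subsection{Errors in the evaluation of the increment}

Put $D_n=\tilde E_n-E_n$ and $f_n=D_{n+1}-M_nD_n$. Given $\delta\in(0,1)$ and $h<\delta$, divide the steps into consecutive segments $\mathcal I_1,\mathcal I_2,\dots$ of $\lfloor\delta/h\rfloor$ steps each, the last possibly shorter.

\begin{lemma}\label{robust}
Let $H\geq1$. With probability at least $1-C_\delta e^{-\delta H/C}$, for every $j$ and every interval $\mathcal I\subset\mathcal I_j$,
\begin{equation}\label{partial}
\Big|\sum_{n\in\mathcal I}f_n\Big|\leq C\Big(\delta^2\max_{n\in\mathcal I_j}|D_n|+H+j\Big).
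\end{equation}
The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
For $z\in\Z$, put
$$
\chi_n^i(z)=\rd_{n+1}^i\big((M_nE_n)^i+hz\big)-E_{n+1}^i-hz .
$$
These are bounded martingale differences. As in \eqref{spike}, their conditional variance is at most $Ch|z|$. Freedman's inequality \cite{Fre} says that a martingale started at zero, with increments at most $C$ and total conditional variance at most $s$, reaches modulus $a$ with probability at most $2\exp(-a^2/(2s+2Ca))$. On $\mathcal I_j$, take $s=C\delta|z|$ and $a=\delta^2|z|+H+j$. The bound is then at most $2e^{-\delta a/C}$, which we sum over $i$, $j$ and $z$. With the stated probability,
\begin{equation}\label{chi}
\Big|\sum_{n\in\mathcal I}\chi_n^i(z)\Big|\leq2(\delta^2|z|+H+j)\quad\text{for all $i,j,z$ and all intervals }\mathcal I\subset\mathcal I_j .
\end{equation}

The rest of the argument is deterministic. Put $e_n=(M_n-\Id)D_n+\tilde r_n$. Fix $j$, and let $\bar D$ and $o$ be the maximum modulus and the oscillation of $D_n$ on $\mathcal I_j$. The matrices $(M_n-\Id)/h$ are bounded and vary by $O(\delta)$ on $\mathcal I_j$. For each $i$ we can therefore choose integers $z_\pm$ such that $hz_-<e_n^i<hz_+$ on $\mathcal I_j$, with
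$$
|z_\pm|\leq C(\bar D+1),\qquad z_+-z_-\leq C(o+\delta\bar D+1).
$$
If step $n$ is regular for $i$, then $D_n^i$ is a multiple of the grid spacing. So $\tilde E_{n+1}^i-D_n^i$ is a grid point nearest to $(M_nE_n+e_n)^i$. By monotonicity,
$$
hz_-+\chi_n^i(z_-)\leq D_{n+1}^i-D_n^i\leq hz_++\chi_n^i(z_+).
$$
At the other steps these inequalities hold up to an error of $2\iota_n$. Summing them and using \eqref{iota} and \eqref{chi}, we first obtain $o\leq C(\delta\bar D+H+j)$. Since $f_n=D_{n+1}-D_n-e_n+\tilde r_n$, they also give
$$
\Big|\sum_{n\in\mathcal I}f_n^i\Big|\leq\delta(z_+-z_-)+2\delta^2\max|z_\pm|+C(H+j).
$$
Substituting the bounds for $z_\pm$ and $o$ proves \eqref{partial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Solve $D_{n+1}=M_nD_n+f_n$ by variation of constants, and sum by parts on each of the $O(1/\delta)$ segments. On the event of Lemma~\ref{robust},
$$
\max_n|D_n|\leq C\delta\max_n|D_n|+C_\delta H .
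$$
Fixing a small $\delta$ shows that $\max_n|D_n|$ is bounded in probability. Part C now follows from Lemmas~\ref{reduce} and \ref{ideal}.

If $w$ has level $k<\infty$, then $w\Phi(T)=w\Phi(T)P_k$. By \eqref{L2}, $h^{\alpha_k}w\tilde E_{n_1}-w\Phi(T)Z_k^h(T)\to0$ in probability. Lemmas~\ref{reduce} and \ref{ideal} give the convergence, and Lemma~\ref{nondeg} gives the properties of the limit.

Suppose that a finite level $k\geq2$ occurs, so that $K_{k-1}\neq K_k$. If $\dim K_j$ equals $\dim N_j$ or $\dim N_{j+1}$, then $\Phi(t)K_j$ is a fixed dyadic subspace, and so $K_j=N$. Hence $\dim N_{j+1}\geq\dim N_j+2$ for $j<k$. Also $N_1\neq L$, since $L$ is invariant under $\Phi(t)$, so $\dim N_1\geq2$. Thus $d\geq2k$. An example with $d=2k$ is given in Section~\ref{chain}.
\end{proof}

\subsection{Leaving the saddle}\label{exit}

\begin{proof}[Proof of Theorem~\ref{saddle}]
Here $M_n=M=R(hB)$. In part A, both $M$ and $\fl$ preserve $N$, so $X_n\in N$. In a suitable norm on $N$ we have $\|M\|\leq1-ch$, while rounding causes a relative error $O(u)$. So if $u/h$ is small, then $X_n\to0$ and $|X_n-x_n|\leq Cu/h$. Since $x_n-x(t_n)\to0$ uniformly in $n$ as $h\to0$, we also have $\tau=\infty$.

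For B and C, let $\lambda$ be an eigenvalue of $B|_N$ with maximal real part $\Lambda>0$. Let $w$ be a corresponding left eigenvector of $B|_N$, possibly complex, extended linearly to $\R^d$. Let $k$ be least such that $w$ does not vanish on $K_k$. In part C we use the given $\lambda$ and $w$. Take
$$
n_1=\Big\lceil\frac{2\log(1/h)}{\Lambda h}\Big\rceil .
$$
Then $e^{\Lambda t_{n_1}}\sim h^{-2}$, and $|R(h\lambda)|^n\sim e^{\Lambda t_n}$ uniformly for $n\leq n_1$.

The bound \eqref{iota} now holds uniformly in $t$. Indeed, by the Cayley--Hamilton theorem for $(M-\Id)/h$, the vector $(h^{-m}\Delta^mx_n^i)_{1\leq m\leq d}$ is multiplied at each step by a matrix $\Id+O(h)$. Its largest entry therefore keeps its sign for a fixed positive time, which bounds the number of monotone pieces per unit time. The $U_n^i$ are bounded. So Lemmas~\ref{reduce}, \ref{step}(i) and \ref{robust} apply with this $n_1$ and with uniform constants.

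\emph{The ideal chain.} We have $E_n,\epsilon_n\in N$. We claim that, for each $j$,
\begin{equation}\label{long}
\E|P_j\epsilon_{n+1}|^2\leq C\big(h^{1-2\alpha_j}e^{3\Lambda t_n/2}+\iota_n\big),\qquad\|P_jE_n\|_2\leq Ch^{-\alpha_j}e^{3\Lambda t_n/2}.
\end{equation}
The first bound is clear for $j=1$. For any $j$ it implies the second by orthogonality, because $M$ preserves $K_{j-1}$ and $\|M^m|_N\|\leq Ce^{3\Lambda t_m/2}$. The second bound for $j$ implies the first for $j+1$ by Lemma~\ref{step}(i), because $|\ell y_n|\leq Ch|P_jE_n|$ when $\ell$ vanishes on $N_j$. This proves \eqref{long}.

The process $Y_n=h^{\alpha_k}R(h\lambda)^{-n}wE_n$ is a martingale, and \eqref{long} gives
$$
\E|Y_{n_1}|^2\leq C,\qquad\E|Y_{n_1}-Y_{\lfloor T/h\rfloor}|^2\leq Ce^{-\Lambda T/2}.
$$
For fixed $T$, $Y_{\lfloor T/h\rfloor}$ converges in distribution to $wZ_k(T)$, by \eqref{L2} and Lemma~\ref{ideal}. So the martingale $wZ_k$ is bounded in $L^2$ and has a limit $Z_\infty$, and $Y_{n_1}$ converges in distribution to $Z_\infty$. Conditionally on $Z_{k-1}$, this limit is a centred Gaussian, and by Lemma~\ref{nondeg} its real or imaginary part has positive variance. It is therefore symmetric and has no atoms.

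\emph{The computed solution.} Choose $\Lambda'$ with $\Lambda<\Lambda'<\Lambda(1+\alpha_k/4)$ that is not the real part of an eigenvalue of $B$. Let $\Pi$ be the spectral projection for the eigenvalues with real part above $\Lambda'$. For some $\gamma>0$ and all small $h$,
$$
\|M^m(\Id-\Pi)\|\leq Ce^{(\Lambda'-\gamma)t_m},\qquad\|M^{-m}\Pi\|\leq Ce^{-(\Lambda'+\gamma)t_m}.
$$
Put $D^*=\max_ne^{-\Lambda't_n}|D_n|$. Solve for $(\Id-\Pi)D_n$ forwards from $n_0$ and for $\Pi D_n$ backwards from $n_1$, summing by parts on each segment. On the event of Lemma~\ref{robust},
$$
D^*\leq Ce^{-\Lambda't_{n_1}}|\Pi D_{n_1}|+C\delta D^*+C_\delta H .
$$
Fix $\delta$ small. Since $E_{n_1}\in N$, we have $\Pi D_{n_1}=\Pi\tilde E_{n_1}$. If this vector is $O(1/h)$, then $D^*\leq CH$, and so
\begin{equation}\label{compare}
\big|h^{\alpha_k}R(h\lambda)^{-n_1}w\tilde E_{n_1}-Y_{n_1}\big|\leq CHh^{\alpha_k/2}.
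\end{equation}

At finite precision, $\tilde E_n=(X_n-x_n)/u$ satisfies $\tilde E_{n+1}=M\tilde E_n+O(1)$ for $n<\tau$. If $\tau=\infty$, this sequence is bounded. Summing its stable part forwards and its unstable part backwards then gives $|\tilde E_{n_1}|\leq C/h$. In a limit model, this inequality and \eqref{compare} force $|Y_{n_1}|\leq CHh^{\alpha_k/2}$. As $Z_\infty\neq0$ almost surely, letting $h\to0$ and then $H\to\infty$ shows that the closed event $\{|\tilde E_{n_1}|\leq C/h\}$ has probability tending to zero. By Lemma~\ref{reduce}, this proves B.

In part C we have $\Pi=0$, so \eqref{compare} holds on the whole event of Lemma~\ref{robust}. Also $wx_n=0$, and $\tau>n_1$ for large $p$. Between steps $n_1$ and $\tau$, the quantity $R(h\lambda)^{-n}w\tilde E_n$ changes by at most $C\sum_{n>n_1}R(h\lambda)^{-n}=O(h)$. Together with B and Lemma~\ref{reduce}, this proves C.
\end{proof}

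\section{Examples}\label{examples}

We use any explicit method. In both examples $L$ is an eigenline, so (S) holds.

\subsection{The planar system}

The system of \cite{MT} is symmetric, has eigenvalues $\pm1$, and starts at the stable eigenvector $x_0=(\cos\varphi,\sin\varphi)$. For $0<\varphi<\pi/2$, we have $N=L$ exactly when $\tan\varphi$ is a power of two. The angle $\pi/4$ noted in \cite{MT} is thus one of infinitely many that are protected when steps are correctly rounded. At every other angle the unstable mode $w=(-\sin\varphi,\cos\varphi)$ has level $1$.

At their angle $\varphi=\pi/5$, the tangent is irrational and both components of $x_0$ lie in $(\frac12,1)$. For a component $x^i(t)=ce^{-t}$ with $c\in(\frac12,1)$, a geometric series gives $\int_0^\infty e^{-2t}(U^i)^2dt=\frac12-\frac1{10c^2}$. Hence
$$
\sigma_\infty^2:=\operatorname{Var}Z_\infty=\frac1{12}\Big(\frac12-\frac{\tan^2\varphi+\cot^2\varphi}{10}\Big)\approx0.02148 .
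$$
As an illustration, we apply this limit formally at finite precision. The stable and unstable coordinates have equal modulus at distance $(2uh^{-1/2}|Z_\infty|)^{1/2}$ from the origin. This distance has the density $ay\exp(-\pi a^2y^4/16)$ fitted in \cite{MT}, with
$$
ah^{-1/2}=\frac{2^{p+1}}{\sqrt{2\pi}\,\sigma_\infty}\approx5.444\times2^p .
$$
No parameter is fitted, and the values of $ah^{-1/2}$ agree with their measurements to within $4\%$:
\begin{center}
\begin{tabular}{lccc}
&Predicted&Euler \cite{MT}&RK4 \cite{MT}\\ \hline
$p=24$&$9.13\times10^7$&$9.411\times10^7$&$9.27\times10^7$\\
$p=53$&$4.90\times10^{16}$&$4.956\times10^{16}$&$4.746\times10^{16}$
\end{tabular}
\end{center}

\subsection{A saddle for each exponent}\label{chain}

Fix $k\geq2$, and use coordinates $z,y,\xi_2,\zeta_2,\dots,\xi_k,\zeta_k$ on $\R^{2k}$. Put $g_1=y-3z$ and $g_j=\xi_j+\zeta_j-2z$ for $j\geq2$. Consider
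\begin{align*}
\dot z&=-z,&\dot\xi_j&=-\xi_j+g_{j-1},\\
\dot y&=-y,&\dot\zeta_j&=-\zeta_j-g_{j-1}+2g_k\mathbf 1\{j=k\},
\end{align*}
with $x_0=(1,3,1,\dots,1)$. The solution is $e^{-t}x_0$. We have $\dot g_j=-g_j$ for $j<k$ and $\dot g_k=g_k$. The origin is a saddle with one unstable mode, $g_k$, and all the other eigenvalues equal $-1$.

We claim that
$$
N_j=\{\xi_i=\zeta_i=z\text{ for all }i>j\}\quad(j\leq k),\qquad K_j=N_{j+1}\cap\{g_{j+1}=0\}\quad(j<k).
$$
The formula for $N_1$ holds because $3$ is not a power of two. Applying $B$ to $N_j$ adds just the direction in which $\xi_{j+1}$ increases and $\zeta_{j+1}$ decreases by the same amount. This direction is an eigenvector, so we obtain the stated $K_j$. No dyadic relation involving $\xi_{j+1}$ or $\zeta_{j+1}$ holds on $K_j$, so $[K_j]$ is the stated $N_{j+1}$.

Hence $g_k$ has level $k$. By Theorem~\ref{saddle}, the computed solution leaves the saddle with probability tending to one, driven by a seed of order $uh^{-1/2^k}$. For $k=2$ this is a system of four equations with a seed of order $uh^{-1/4}$. The conditional variance of $Z_\infty$ is then
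$$
2\int_0^\infty e^{-2t}\,U(t)\,\big|\ell Be^{tB}Z_1(t)\big|\,dt,
$$
where $\ell=\xi_2-z$ and $U(t)$ is the least power of two exceeding $e^{-t}$.

\section{Conclusion}

Under the assumptions of Section~\ref{setting}, and in the limit \eqref{limit}, the Gaussian error of order $uh^{-1/2}$ is the first member of a hierarchy. Each later member is conditionally Gaussian, with a variance determined by the one before, and has half its exponent. Together they fill the smallest dyadic subspace that contains $L$ and is invariant under the linearised flow. For a linear saddle with correctly rounded steps, this subspace decides whether the solution escapes. The limits do not depend on the density of $h$, in line with the insensitivity observed in \cite{MT}.

We have not estimated how large $p$ must be for a given $h$, and we have proved the escape criterion only for linear systems. We have also excluded components that vanish identically. Their own rounding errors are of second order in $u$, and need a separate analysis.

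\begin{thebibliography}{99}

\bibitem{Bak} Y.~Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. \emph{Stochastic Process. Appl.} 118 (2008), 839--851.

\bibitem{DV} P.~Diamond and I.~Vladimirov. Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems. \emph{Internat. J. Bifur. Chaos} 8 (1998), 1479--1490.

\bibitem{EPSW} G.~Everest, A.~van der Poorten, I.~Shparlinski and T.~Ward. \emph{Recurrence Sequences}. American Mathematical Society, 2003.

\bibitem{Fre} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{GS} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39 (1993), 805--812.

\bibitem{Gui} P.-A. Guih\'eneuf. Spatial discretizations of generic dynamical systems. arXiv:1603.06480, Chapter~9.

\bibitem{Hen} P.~Henrici. \emph{Discrete Variable Methods in Ordinary Differential Equations}. Wiley, 1962.

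\bibitem{HS} T.~E. Hull and J.~R. Swenson. Tests of probabilistic models for propagation of roundoff errors. \emph{Comm. ACM} 9 (1966), 108--113.

\bibitem{Hus} H.~D. Huskey, with an appendix by D.~R. Hartree. On the precision of a certain procedure of numerical integration. \emph{J. Res. Nat. Bur. Standards} 42 (1949), 57--62.

\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}, second edition. North-Holland, 1989.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, second edition. Springer, 2003.

\bibitem{Kif} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40 (1981), 74--96.

\bibitem{LL} M.~Li and Z.~Liu. Exact long-time symmetry preservation in phase-field simulations: isotypic spectral schemes that are equivariant in floating-point arithmetic. arXiv:2611.38449.

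\bibitem{MT} S.~Mosbach and A.~G. Turner. A quantitative investigation into the accumulation of rounding errors in the numerical solution of ODEs. arXiv:math/0512364. Revised version in \emph{Comput. Math. Appl.} 57 (2009), 1157--1167.

\bibitem{NSS} J.~M. Neuberger, N.~Sieben and J.~W. Swift. Invariant synchrony subspaces of sets of matrices. arXiv:1908.05797.

\bibitem{Rad} H.~Rademacher. On the accumulation of errors in processes of integration on high-speed calculating machines. \emph{Ann. Comput. Lab. Harvard Univ.} 16 (1948).

\bibitem{Tur} A.~G. Turner. Convergence of Markov processes near saddle fixed points. \emph{Ann. Probab.} 35 (2007), 1141--1171.

\bibitem{VV} F.~Vivaldi and I.~Vladimirov. Pseudo-randomness of round-off errors in discretized linear maps on the plane. \emph{Internat. J. Bifur. Chaos} 13 (2003), 3373--3393.

\bibitem{Vla} I.~G. Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. CADSEM reports, 1996; arXiv:1501.04237.

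\bibitem{Voe} V.~V. Voevodin. The asymptotic distribution of round-off errors in linear transformations. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 7 (1967).

\bibitem{Wil} J.~H. Wilkinson. \emph{The Algebraic Eigenvalue Problem}. Clarendon Press, 1965.

\end{thebibliography}

\end{document}
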